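# Revising Logic Programs On-Line at Nearly Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theory revision assumes that a nearly correct program can be repaired by a small number of changes. A deployed program, however, reveals its errors one at a time, and a change that fixes one error may have to be undone at the next. This paper shows that not knowing the future costs only a polylogarithmic factor. Suppose a Prolog program, possibly impure, is K edits from a correct one, where an edit moves, adds or deletes one of n candidate rules and antecedents. Suppose also that each error is reported with the first wrong step of the execution. We give a deterministic polynomial-time reviser that makes O(K log¹³ n) edits, and at most that many errors, over its entire lifetime. It does not need to know K, and the same factor holds when each rule has its own editing cost. For re-ordering pure programs whose answers have unique derivations, the correct answers alone suffice. The main step is an O(log¹³ n)-competitive algorithm for re-ordering a weighted list under arriving precedence constraints. We also prove that a factor Ω(log n) is necessary for deterministic algorithms, and that a single misplaced rule can cost Ω(n) moves if repairs are local or if derivations are hidden.

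**Keywords:** Theory Revision, Rule Ordering, Competitive Analysis, Mistake Bounds, Semidefinite Programming

## 1 Introduction

The answers of a rule-based system depend on which rules it contains and often on their order. When an expert finds a wrong answer, we would like to edit the system rather than rebuild it. Most of it is probably right, and every change to it has to be reviewed and tested.

Greiner [14] studied this task for programs that use cut or negation, or that return only their first answer. He measured a revision by the number K of individual edits, such as moving one rule to a new position. Given a batch of labeled queries, finding a perfect re-ordering is easy for constant K and NP-complete in general. He also proposed that a reviser be used in an "anytime" fashion, improving a stored program as examples arrive.

That proposal raises a question that batch complexity does not address: *if K edits would repair the program, can an on-line reviser manage with about K edits?* The question remains even when the expert says exactly which rule should have been tried. Such a report says only that some rule u must precede some rule v. It does not say which of the two is misplaced, or where it belongs. Moving u may force us to move many rules already known to precede it, and the next report may send them all back. The obvious local repair can be forced to make K(n−K) moves on a list of n rules.

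This paper answers the question affirmatively, up to a polylogarithmic factor. Section 2 defines the task. Section 3 presents the main results: a competitive algorithm for re-ordering a list, and from it a reviser that handles all four classes of transformations in [14]. Section 4 shows which features of these results are necessary. The main text sketches the arguments, and the appendix proves them in full. We first mention some uses of the results and discuss earlier work.

### 1.1 Uses of On-Line Revision

**Anytime revision.** Let queries be drawn independently from any distribution, with every wrong answer corrected. Our reviser errs O(K log¹³ n) times in total. The average expected accuracy of its first m theories is therefore at least 1 − O(K log¹³ n)/m. Each of these theories is an ordinary program, and consecutive theories can be made to differ by at most one edit.

**Debugging with trusted rules.** A programmer is often more confident of some rules than of others [18]. This can be expressed by making trusted rules expensive to edit. The guarantee holds for arbitrary positive costs, with a factor that does not depend on them.

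**Maintaining any priority list.** Theorem 1 does not mention logic. It applies whenever an existing list must be kept consistent with dependencies that are discovered over time.

### 1.2 Related Research

Shapiro [20] used an expert's knowledge of intermediate steps to debug logic programs. Goldsmith, Sloan, Szörényi and Turán [13] give *revision algorithms with queries* for several classes of Boolean formulas, with bounds in terms of the distance to the target. They count queries, whereas we also count the edits between successive hypotheses.

Alon, Moran and Moran [2] study *learning a linear order from misordered pairs*. With truthful feedback, Θ(n log n) rounds are necessary and sufficient, and the learner may change the whole order in each round. One could try to exploit a small K by taking a majority vote over the n^{O(K)} nearby orders. As they explain, a majority of orders need not be an order. Moreover, jumping between two nearby orders can cost about K moves, so even O(K log n) rounds would give only a bound quadratic in K.

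The closest algorithmic work is on *incremental topological ordering* of n vertices under m edge insertions. Haeupler *et al.* [16] give an O(m^{3/2})-time algorithm, and an Ω(n√m) lower bound for local algorithms. Expected times Õ(m√n) and Õ(m^{4/3}) were obtained in [4, 6], and cycles can be detected in almost-linear time [8]. These bounds depend on the size of the instance. Even a bound nearly linear in n would allow a list with one misplaced rule to be rewritten completely. Our bound is relative to the cheapest repair of the given instance. We know of no earlier polylogarithmic competitive ratio for this problem, even with unit costs, randomization and unlimited computation.

The proof borrows several ideas:

- Squared Euclidean metrics and their directed versions come from [3, 1].
- Rewarding a metric for being spread out, and summing logarithms of ball sizes over scales, follow [11, 12].
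- Regularization is used for competitive analysis in [7], and matrix regularizers are used to predict comparisons in [17].
- Lazy updates on a binary schedule are used in interior point methods [9, 19].
- One step of Lemma 5 is the rank-one case of a concavity theorem of Epstein [10]. We include its short proof.

## 2 Framework

### 2.1 Theories and Edits

A theory consists of a list of clauses and, for each clause, a list of antecedents. We fix a *pool* of n *items*, each a clause or an antecedent occurrence belonging to one of these lists. The pool contains the items of the initial theory T₀ and any candidates that we are willing to add. A theory over the pool specifies which items are *present*, and the order of the present items in each list. Variables, function symbols, recursion, cut and negation-as-failure are all allowed.

An *edit* adds an item to its list at any position, deletes it, or moves it to any other position in its list. Editing item v costs a given rational c_v > 0. We write dist(T₀, T\*) for the least total cost of transforming T₀ into T\*. With unit costs, we denote this number by K.

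### 2.2 Corrections

We view the interpreter as consulting the theory only through *choices*. A choice has a set C of items from one list, determined by the execution so far. It selects the first present item of C, or `none` if there is no such item. For a call, C consists of the pool's matching clauses that have not yet been tried. Within a body, C consists of that clause's pool antecedents that have not yet been called on the current branch. All other steps, including the effects of cut and negation, are deterministic. We exclude programs that inspect or modify themselves.

There is an unknown target theory T\* over the pool. If the current theory and T\* behave differently on a query, their executions first differ at a choice, with the same set C. A *correction* reports the selection v made there and the selection u that T\* makes.

For example, consider

```
flies(X) :- bird(X).
flies(X) :- penguin(X), !, fail.
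bird(pip).   penguin(pip).
```

The query `flies(pip)` wrongly succeeds. The correction says that the second clause should have been selected instead of the first.

A *reviser* starts with T₀ and may edit its theory after each correction. The queries may be chosen adversarially.

### 2.3 Re-ordering a List

The difficult part of revision is the following problem.

**Definition 1 (REORDER)**

INSTANCE: *A list of n items with costs c_v > 0, followed by pairs (u, v) arriving one at a time. Some linear order puts u before v for all of these pairs.*

TASK: *After each arrival, move items so that u precedes v for every pair (u, v) seen so far. Each move of v costs c_v.*

Let OPT be the least total cost of a set of items that can be moved, starting from the initial list, so as to satisfy all the pairs. This is what an algorithm that knew the future would pay. An algorithm is *R-competitive* if it always pays at most R·OPT.

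## 3 Revision Complexity

### 3.1 Ordering of Rules

**Theorem 1** *REORDER has a deterministic O(log¹³ n)-competitive algorithm that runs in polynomial time.*

**Proof (sketch):** A *chart* gives each item a position y_v and each pair a distance D(u,v) ≥ |y_u − y_v|. The score (y_v − y_u)/D(u,v) measures our confidence that u precedes v. By the triangle inequality, the pairs whose score reaches a given positive threshold form a partial order.

We construct a convex function Φ_v on charts, of polylogarithmic range, for each item v. If the score of (u,v) differs noticeably between two charts, then Φ_u or Φ_v is noticeably curved between them. We minimize a weighted sum of these functions subject to the pairs seen so far. The feasible set shrinks, so the curvature between two minimizers is paid for by the rise in the minimum. Only the items responsible for that curvature need to move.

Including Φ_v for every item would make us pay for the whole list. Instead, we build a search tree on the gaps of the initial list, with one chart at each node. An item contributes Φ_v at a node only when its fractional location both leads to that node and departs there from its initial location. A heavy penalty on such departures pays for these contributions. The optimal order incurs this penalty only on the items it moves, which bounds the minimum in terms of OPT. □

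### 3.2 Ordering, Adding and Deleting Rules and Antecedents

**Theorem 2** *There is a deterministic polynomial-time reviser whose edits, on any sequence of corrections from any target T\*, have total cost*

$$O(\log^{13} n)\cdot \mathrm{dist}(T_0,T^*).$$

*With unit costs, it receives O(K log¹³ n) corrections in total. These bounds also hold for a reviser that makes exactly one edit per correction.*

**Proof (sketch):** A correction shows that an item must be added, that an item must be deleted, or that u should be selected ahead of v. In the last case v may be either misplaced or spurious. If spurious items are regarded as belonging at the end of the list, both possibilities give the same pair for Theorem 1. □

The expert does not always need to inspect the execution. As in [14], we do not count the time spent evaluating queries.

**Corollary 3** *Let T₀ be a pure program that returns its first answer, and let T\* be a re-ordering of its clauses. Suppose that each query has a finite search tree, in which no answer has more than one derivation. Then the bounds of Theorem 2 hold when the reviser is told only the correct answer to each query it gets wrong.*

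This includes tree-shaped fault hierarchies whose leaves carry distinct diagnoses. It does not conflict with the hardness results of [14], whose first-answer constructions give an answer many derivations.

## 4 Limits

Following [16], call a REORDER algorithm *local* if it responds to a violated pair by permuting only the segment of the list between the two items, inclusive.

**Theorem 4** *Assume unit costs and 1 ≤ K ≤ n/2.*

1. *Every deterministic REORDER algorithm can be forced to make K⌊log₂(n−K+1)⌋ moves with OPT ≤ K.*
2. *Every local algorithm can be forced to make K(n−K) moves with OPT ≤ K.*
3. *For even n, there is a pure program of n atomic clauses with the following property. Every deterministic reviser that only moves clauses, and is told only correct first answers, can be forced to err on every query until it has made n/2 moves. This holds for a target one move away.*

**Proof (sketch):** For (1), the adversary makes the algorithm carry out K binary searches. For (2), it reports only adjacent inversions. For (3), it hides the misplaced clause among many that give the same answer. □

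## 5 Contributions

The case for revising a theory is that the work should depend on how wrong the theory is, and only slightly on how large it is. We have proved this for on-line revision of logic programs when the first wrong step of each error can be identified. The total cost is within a polylogarithmic factor of the best repair in hindsight. Table 1 summarizes the results.

| Feedback | Deterministic reviser | Total edits, for a target K edits away |
|---|---|---|
| First wrong step | Theorem 2 | O(K log¹³ n) |
| Answers with unique derivations | Corollary 3 | O(K log¹³ n) |
| Misordered pairs | Any | Ω(K log n) |
| Misordered pairs | Local | at least K(n−K) |
| Answers with many derivations | Any that only moves clauses | at least n/2, for K = 1 |

Table 1: Summary of Results

We have not optimized the exponent 13. The algorithm solves large convex programs and is not meant to be practical. Finding a fast combinatorial version, and the exact competitive ratio, remain open.

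## A Proofs

We use two standard facts.

**(F1)** For 0 < α < 1, the map G ↦ G^α is concave on positive definite matrices, with respect to the semidefinite order [5, Chapter V].

**(F2)** Suppose a convex body has a polynomial-time separation oracle, lies in a ball of radius poly(n), and contains a ball of radius 1/poly(n), in dimension poly(n). Suppose a convex function on it is poly(n)-Lipschitz and can be evaluated to any precision in polynomial time. Then the ellipsoid method finds, in deterministic polynomial time, a rational point of the body whose value is within any prescribed 1/poly(n) of the minimum [15, Chapters 3–4].

**Theorem 1** *REORDER has a deterministic O(log¹³ n)-competitive algorithm that runs in polynomial time.*

**Proof:** The proof occupies Sections A.1–A.5. Number the items 1, …, n in their initial order. Appending dummy items that occur in no pair does not change OPT, so we may assume that n exceeds a suitable constant. Until Section A.5, assume also that 1 ≤ c_v ≤ n³. Set

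$$L=\lceil\log_2 n\rceil+2,\qquad J=6L,\qquad \epsilon=\frac1{30(J+2)},\qquad \eta=\frac{\epsilon}{50},\qquad \alpha=1-\frac{\eta}{2L},$$

$$\beta=\frac{\epsilon^3}{10^7L},\qquad \gamma=\frac{\epsilon^2}{4L},\qquad \Lambda=\frac{24L^3J}{\gamma}.$$

Thus ε ≤ 1/(180L), 1/β = O(L⁴) and Λ = O(L⁷).

### A.1 Charts

For a symmetric n × n matrix M, write M[u,v] = (e_u − e_v)ᵀM(e_u − e_v), where e_u is the u-th unit vector. A *chart* is a pair (y, G), with y ∈ [−2,2]ⁿ and n⁻²I ⪯ G ⪯ n²I, such that D(u,v) = G[u,v] satisfies the triangle inequality and

$$|y_u-y_v|\le D(u,v)\le 3 .$$

The charts form a convex set. For u ≠ v we have D(u,v) ≥ 2n⁻², and we define the *score*

$$X(u,v)=\frac{y_v-y_u}{D(u,v)}\in[-1,1].$$

Let g(u,v) = G^α[u,v]. Every eigenvalue λ of G satisfies |(α−1) ln λ| ≤ η. Hence

$$e^{-\eta}D\le g\le e^{\eta}D,\qquad\text{and so}\qquad |g-D|\le 2\eta D. \tag{1}$$

Let S be the set of integer powers of 2 in [n⁻², 4], so that |S| ≤ 2L. For s ∈ S define

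$$k_s(a)=\tfrac12\Big(\sqrt{s^2L^2+a^2}-sL\Big),\qquad h_s(v,w)=g(v,w)-k_s(y_v-y_w),$$

$$Z_{v,s}=\sum_{w=1}^n e^{-h_s(v,w)/s},\qquad\qquad \Phi_v=1+y_v^2+\sum_{s\in S}\ln Z_{v,s}.$$

The function k_s is convex and ½-Lipschitz, with k_s(0) = 0. By (F1), h_s(v,w) is a concave function of the chart. Each ln Z_{v,s} is therefore convex. By (1), h_s(v,w) ≥ D(v,w)/3, and h_s(v,v) = 0. So 1 ≤ Z_{v,s} ≤ n, and

$$1\le\Phi_v\le 3L^2. \tag{2}$$

The *defect* of a convex function f between points x and x′ is

$$\delta(f)=\tfrac12\big(f(x)+f(x')\big)-f\big(\tfrac12(x+x')\big)\ \ge 0 .$$

**Lemma 5** *Consider two charts, and use primes for the second. If δ(Φ_v) < β, then |y_v − y′_v| ≤ ε. If also δ(Φ_u) < β, where u ≠ v, then |X(u,v) − X′(u,v)| ≤ ε.*

**Proof:** Each summand of Φ_v has defect less than β. In particular (y_v − y′_v)²/4 < β, which gives the first claim.

For the second claim, use bars for quantities evaluated at the midpoint chart. Choose s ∈ S with

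$$\bar D(u,v)\le s\le 2\bar D(u,v),$$

and omit the subscript s. By (F1), the matrix

$$Q=\bar G^{\alpha}-\tfrac12\big(G^{\alpha}+G'^{\alpha}\big)$$

is positive semidefinite. For i ∈ {u,v}, put

$$r(i,w)=\bar h(i,w)-\tfrac12\big(h(i,w)+h'(i,w)\big)=Q[i,w]+\delta\big(k(y_i-y_w)\big).$$

Both terms on the right are nonnegative.

*Step 1: a common reference item.* Define probability distributions $p_i(w)=e^{-\bar h(i,w)/s}/\bar Z_i$. The Cauchy–Schwarz inequality, followed by Jensen's inequality, gives

$$\beta>\delta(\ln Z_i)\ \ge\ \ln\sum_w p_i(w)e^{r(i,w)/s}\ \ge\ \frac1s\sum_w p_i(w)\,r(i,w). \tag{3}$$

The claim is symmetric in u and v, so assume $\bar Z_u\le\bar Z_v$. Let $N=\{w:\bar D(v,w)\le 6sL\}$. Each w outside N has p_v(w) ≤ e^{−2L}, so p_v(N) ≥ ½.

For w ∈ N we have $\bar D(u,w)\le 7sL$. The triangle inequality, (1), and the Lipschitz bound on k give

$$\bar h(u,w)-\bar h(v,w)\le s+26\eta sL+s/2\le 2s .$$

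Hence p_u(w) ≥ e⁻²p_v(w) on N. By (3),

$$\sum_{w\in N}p_v(w)\big(r(u,w)+r(v,w)\big)\le(1+e^2)s\beta .$$

We can therefore fix w ∈ N with

$$r(u,w)+r(v,w)\le 18s\beta. \tag{4}$$

*Step 2: the distance is stable.* In this step, g and D refer to the pair (u,v). As Q is positive semidefinite,

$$Q[u,v]\le 2Q[u,w]+2Q[v,w]\le 36s\beta\le 80\beta\,\bar g. \tag{5}$$

Write g^{1/α} = m(1+ξ) and g′^{1/α} = m(1−ξ), with m > 0 and |ξ| < 1. The function M ↦ M^α[u,v] is concave and homogeneous of degree α. It equals 1 at both G/(m(1+ξ)) and G′/(m(1−ξ)). The matrix $\bar G/m$ is a convex combination of these two, so $\bar g\ge m^\alpha$.

All nonconstant even coefficients in the binomial series for (1+ξ)^α are negative. Therefore

$$\frac{g+g'}2=m^\alpha\,\frac{(1+\xi)^\alpha+(1-\xi)^\alpha}{2}\le\bar g\Big(1-\frac{\alpha(1-\alpha)}2\,\xi^2\Big).$$

The left side equals $\bar g-Q[u,v]$. With (5), this gives

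$$\xi^2\le\frac{160\beta}{\alpha(1-\alpha)}\le\frac{32000\,\beta L}{\epsilon}\le\Big(\frac{\epsilon}{16}\Big)^2 .$$

By (1), |ln(D/D′)| ≤ 3|ξ| + 2η ≤ ε/4. Thus

$$|D/D'-1|\le\epsilon/2,\qquad\text{and so}\qquad s\le D+D'\le 3D'. \tag{6}$$

*Step 3: the difference of positions is stable.* For i ∈ {u,v}, let a = y_i − y_w and a′ = y′_i − y′_w. Both have absolute value at most $2\bar D(i,w)\le14sL$. On [−14sL, 14sL], the second derivative of k is at least 1/(6000sL). So (4) gives

$$\frac{(a-a')^2}{48000\,sL}\le 18s\beta ,$$

and hence |a − a′| ≤ εs/12. Applying this to both u and v shows that y_v − y_u and y′_v − y′_u differ by at most εs/6. By (6),

$$|X(u,v)-X'(u,v)|\le |X(u,v)|\,\Big|1-\frac D{D'}\Big|+\frac{\epsilon s}{6D'}\le\epsilon .$$

□ (Lemma 5)

### A.2 The Convex Program

Number the *gaps* of the initial list 0, …, n, so that item v lies between gaps v−1 and v. Fix a balanced binary search tree whose *nodes* are the gaps.

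Give the root the interval (−1, n+1). If node θ has interval I_θ = (a,b), give its children the intervals (a,θ) and (θ,b). Missing children are called *leaves*, and their intervals have the form (θ−1, θ). Nodes and leaves together occupy at most L depths.

The program has two kinds of variables.

- Each item v has a sequence 1 = z_v(−1) ≥ z_v(0) ≥ … ≥ z_v(n) ≥ z_v(n+1) = −1. We read z_v(θ) as a fractional vote that v lies to the right of gap θ.
- Each node θ has a chart (y^θ, G^θ) on all n items, with distance D^θ.

The remaining constraints are

$$z_v(\theta-1)-z_v(\theta)\le 1\qquad\text{for all } v \text{ and all } 0\le\theta\le n+1 \text{ with }\theta\ne v, \tag{7}$$

$$|y^\theta_v-z_v(\theta)|\le\tfrac1{20}\qquad\text{for all items } v\text{ and nodes }\theta, \tag{8}$$

$$y^\theta_v-y^\theta_u\ge\tfrac12D^\theta(u,v)\qquad\text{for all pairs }(u,v)\text{ seen and all nodes }\theta. \tag{9}$$

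The *home* sequence of v is z⁰_v(θ) = sgn(v − ½ − θ). For an interval I = (a,b), define the *drop* d_v(I) = z_v(a) − z_v(b), and define d⁰_v(I) likewise from z⁰_v. At each depth of the tree, the drops are nonnegative and sum to at most 2. Let

$$H_v=\sum_I\big(d_v(I)-d^0_v(I)\big)^2\ \le\ 8L ,$$

where I ranges over the intervals of all nodes and leaves.

For each θ, the number 1 − z_v(θ) is the sum of the drops over a fixed set of at most L of these intervals. By Cauchy–Schwarz, any two sequences satisfy

$$\|z_v-z'_v\|_\infty^2\le L\sum_I\big(d_v(I)-d'_v(I)\big)^2=4L\,\delta(H_v). \tag{10}$$

Each node θ has a set M_θ of *members*, which starts empty and only grows. The objective is to minimize

$$\Psi=\Lambda\sum_v c_vH_v+\sum_\theta\sum_{v\in M_\theta}c_v\,\Phi_v(y^\theta,G^\theta).$$

Write $E=\sum_\theta\sum_{v\in M_\theta}c_v$ for the total weight of the memberships.

**Lemma 6** *The minimum of Ψ is at most 8LΛ·OPT + 3L²E. The feasible set contains a ball of radius 1/poly(n).*

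**Proof:** Let π be an optimal final order, and let U be the set of items that were not moved to obtain it. For v ∈ U, set q(v) = v − ½. For v ∉ U, let q(v) be the last item of U that precedes v in π, or 0 if there is none. Then q is nondecreasing along π. Put

$$z_v(\theta)=\mathrm{sgn}(q(v)-\theta),\qquad y^\theta_v=z_v(\theta)+\frac{\mathrm{rank}_\pi(v)}{100n},\qquad G^\theta_{uv}=2+\min(y^\theta_u,y^\theta_v)+\frac{[u=v]}{400n},$$

where sgn(0) = 0. Constraints (7) and (8) hold.

In each chart, y increases along π in steps of at least 1/(100n). Also D(u,v) = |y_u − y_v| + 1/(200n) for u ≠ v. This gives (9) and the conditions on D. The matrix with entries 2 + min(y_u, y_v) is the Gram matrix of the indicator functions of the intervals [−2, y_u]. So the eigenvalues of G^θ lie in [1/(400n), 4n], and the point is feasible.

For v ∈ U we have H_v = 0. The bound on Ψ now follows from H_v ≤ 8L and (2).

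Finally, replace each z_v by 0.99z_v plus 0.01 times the sequence that decreases from 1 to −1 in equal steps. Keep the charts unchanged. Every nontrivial constraint then has slack at least 1/poly(n), which gives the ball. □ (Lemma 6)

### A.3 Stages

The algorithm proceeds in stages τ = 0, 1, 2, …. Let Ψ_τ be the objective at stage τ, and let ψ_τ be its minimum. At each stage the algorithm computes a feasible point x_τ and a rational *clock value* t_τ with

$$t_\tau\le\psi_\tau\le\Psi_\tau(x_\tau)\le t_\tau+\beta/4. \tag{11}$$

Stage 0 has no pairs and no members. It uses the point of Lemma 6 for the initial order, so that z = z⁰ and t₀ = 0.

Suppose that at x_τ there are an item v and a node θ with

$$v\notin M_\theta,\qquad d_v(I_\theta)>1,\qquad |z_v(\theta)-z^0_v(\theta)|>\tfrac1{10}. \tag{12}$$

Then the algorithm picks one such v and θ, adds v to M_θ, and starts stage τ+1. Otherwise stage τ is *settled*. The algorithm outputs the list defined in Section A.4, and the next new pair starts stage τ+1.

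There are O(n²) stages. Constraints and nonnegative terms are only ever added, so ψ_τ is nondecreasing. By taking running maxima we may assume that t_τ is nondecreasing too. For large n,

$$t_\tau\le n^4\big(8L\Lambda+3L^2(n+1)\big)<2^J\beta .$$

We next arrange the stages in a second tree. For 0 ≤ j ≤ J, a *level-j block* is a maximal set of stages with the same value of ⌊t_τ/(2^jβ)⌋. Its *leader* is its first stage. The blocks are nested intervals of stages, and there is only one block at level J.

For τ > 0, take the lowest-level block containing τ of which τ is not the leader. The leader of that block is the *parent* τ⁻ of τ, and (τ⁻, τ) is a *link*. The parent is known as soon as t_τ is.

The proper ancestors of a stage are exactly the leaders of its blocks, other than itself. So this tree has depth at most J+1. The block that defines τ⁻ also contains τ−1, so τ⁻ is τ−1 or an ancestor of τ−1. The stages therefore occur in preorder. In particular, walking through them in time order traverses each link at most twice.

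For a link (τ⁻, τ), take defects between x_{τ⁻} and x_τ. We use two terms.

- Item v *drifts* on the link if δ(H_v) ≥ γ.
- Item v is *unstable at θ* on the link if it belongs to M_θ at stage τ, and either it did not belong at stage τ⁻ or δ(Φ_v(y^θ, G^θ)) ≥ β.

The *weight* of the link is

$$W_\tau=\Lambda\gamma\sum_{v\text{ drifts}}c_v\ +\ \beta\sum_\theta\ \sum_{v\text{ unstable at }\theta}c_v .$$

**Lemma 7** *For every stage τ, W₁ + … + W_τ ≤ 2J t_τ.*

**Proof:** Consider a link (ρ, λ). The point x_λ is feasible at stage ρ, and so is the midpoint of x_ρ and x_λ. Hence

$$\delta(\Psi_\rho)\le\tfrac12\big(\Psi_\rho(x_\rho)+\Psi_\rho(x_\lambda)\big)-\psi_\rho .$$

By (2), each membership of an item v added between ρ and λ contributes at least c_v to Ψ_λ(x_λ) − Ψ_ρ(x_λ). Since β ≤ ½, (11) gives

$$W_\lambda\le\delta(\Psi_\rho)+\tfrac12\big(\Psi_\lambda(x_\lambda)-\Psi_\rho(x_\lambda)\big)\le\tfrac12(t_\lambda-t_\rho)+\beta/4 .$$

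If λ is not the leader of its level-0 block, the right side is less than β. A nonzero weight is at least β, so W_λ = 0.

Otherwise, let j < J be the highest level at which λ is a leader. Then ρ and λ share a level-(j+1) block, so W_λ ≤ 2^{j+1}β. Among stages 1, …, τ there are at most t_τ/(2^jβ) level-j leaders. Each of the J values of j therefore contributes at most 2t_τ. □ (Lemma 7)

**Lemma 8** *For every stage τ, t_τ ≤ 16LΛ·OPT.*

**Proof:** By (10), z_v changes by at most ε in each coordinate across a link on which v does not drift. Along a downward path of such links, it changes by at most (J+1)ε < 1/30.

Suppose v is added to M_θ because (12) holds at a stage ρ < τ. Since z_v = z⁰_v at stage 0, v must drift on some link of the path from 0 to ρ. Charge the addition to the last such link, say (λ⁻, λ). At stage λ we then have

$$d_v(I_\theta)>1-\tfrac2{30}>\tfrac23 .$$

For fixed v and λ, at most two nodes at each depth satisfy this inequality. An item is added to a node only once. So each drift of v is charged at most 2L times. By Lemma 7, at stage τ,

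$$E\le 2L\cdot\frac{2Jt_\tau}{\Lambda\gamma}=\frac{t_\tau}{6L^2}.$$

Lemma 6 now gives t_τ ≤ ψ_τ ≤ 8LΛ·OPT + t_τ/2. □ (Lemma 8)

### A.4 From Charts to a List

Add two *markers*, `lo` and `hi`, to each chart. They have positions −¾ and ¾, and each is at distance 3 from every other element. The triangle inequality still holds, and scores are defined as before.

For any κ > 0, the relation X(u,v) ≥ κ is a strict partial order. Indeed, y strictly increases along it, and X(u,v), X(v,w) ≥ κ imply

$$y_w-y_u\ge\kappa\big(D(u,v)+D(v,w)\big)\ge\kappa D(u,w).$$

For each stage τ and node θ, we build a linear order σ^θ_τ on M_θ ∪ {`lo`, `hi`} with the following property, where depth refers to the tree of stages:

$$u\text{ precedes }v\quad\text{whenever}\quad X^\theta_\tau(u,v)\ge(\mathrm{depth}(\tau)+1)\,\epsilon . \tag{13}$$

At stage 0 the order is (`lo`, `hi`). For τ > 0, start from σ^θ_{τ⁻} and remove the items that are unstable at θ on the link to τ. By Lemma 5, every score between remaining elements, including markers, has changed by at most ε. The threshold in (13) has risen by ε, so (13) holds for these elements.

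Now insert the unstable members one at a time. By transitivity, all the required predecessors of an item that are already placed come before all its required successors that are already placed. So a valid position always exists.

The threshold in (13) is at most (J+2)ε = 1/30. Thus `lo` precedes `hi`, and (9) implies that σ^θ_τ satisfies every pair seen whose two items are members.

At a settled stage, we *route* each item v down the search tree, starting at the root. At node θ:

- If v ∈ M_θ, it goes left if it precedes `lo` in σ^θ_τ, goes right if it follows `hi`, and otherwise stops at θ.
- If v ∉ M_θ, it goes right if z⁰_v(θ) = 1, and left if z⁰_v(θ) = −1.

The output list is read recursively. At each node θ we list the items sent left, then those stopped at θ in the order σ^θ_τ, then those sent right. At stage 0 this is the initial list.

**Lemma 9** *At a settled stage, no two items reach the same leaf, and the output list satisfies every pair seen.*

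**Proof:** We first show by induction on depth that an item v reaching an interval (a,b) has z_v(a) > 0.6 and z_v(b) < −0.6. This holds at the root. Suppose it holds at node θ, so that d_v(I_θ) > 1.

Let v be a member. By (13), it goes right if y^θ_v ≥ 0.85, and it can go right only if y^θ_v > 0.65. By (8), going right therefore implies z_v(θ) > 0.6.

Let v be a non-member. Since (12) fails, z_v(θ) is within 0.1 of z⁰_v(θ) = ±1. So either v goes right, with z_v(θ) ≥ 0.9 and y^θ_v ≥ 0.85, or it goes left, with z_v(θ) ≤ −0.9 and y^θ_v ≤ −0.85.

Members going left are symmetric, and this completes the induction. An item v reaching the leaf (θ−1, θ) has drop greater than 1 there. By (7), v = θ. This proves the first claim.

Now let (u,v) be a pair seen, and suppose both items reach θ. By (9), y^θ_u < y^θ_v. We check that either they go to the same child or u is listed before v.

- If both are members, this holds because u precedes v in σ^θ_τ.
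- If u is a non-member that goes left, it holds whatever v does.
- If u is a non-member that goes right, then y^θ_v > 0.85. So v goes right too, whether or not it is a member.
- The cases in which v is a non-member are symmetric.

The two items cannot reach the same leaf, so u is listed before v. □ (Lemma 9)

It remains to count the moves. Consider two consecutive settled stages, and the walk between them in the tree of stages. Call an item *touched* if it is unstable at some node on some link of this walk.

Across each link of the walk, an untouched item keeps its memberships. It also keeps its order relative to the markers and to the other untouched members. Untouched items therefore have the same routes, and the same relative order, in the two output lists.

We can thus pass from one list to the next by moving each touched item once. Take these items in their new order, and put each directly after its new predecessor, or at the front if it has none.

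Each link is traversed at most twice during the whole run. If τ is the last stage, Lemmas 7 and 8 bound the total cost by

$$\frac2\beta\,(W_1+\dots+W_\tau)\le\frac{4J\,t_\tau}{\beta}\le R\cdot\mathrm{OPT},\qquad\text{where}\quad R=\frac{64JL\Lambda}{\beta}=O(L^{13}).$$

### A.5 Running Time and Arbitrary Costs

The feasible set is given by polynomially many linear and semidefinite constraints. It is polynomially bounded, and it contains a ball of radius 1/poly(n) by Lemma 6. The eigenvalues of each G^θ and the scales s are at least n⁻². So Ψ is poly(n)-Lipschitz and can be evaluated to any precision in polynomial time. Hence (F2) yields x_τ and t_τ as in (11). All the other steps are rational comparisons and list operations.

For arbitrary positive costs, we work in phases. Each phase has a guess A, initially min_v c_v, and uses the costs

$$c'_v=\min\{\max\{c_v,\,A/n\},\ 3RA\}.$$

After scaling by n/A, these lie in [1, 3Rn], which is contained in [1, n³] for large n.

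A phase runs the algorithm above from the initial list, first replaying the pairs already seen. If its total c′-cost is about to exceed 2RA, we undo its moves, double A, and start a new phase.

No item with c′_v = 3RA is ever moved, and all other items have c_v ≤ c′_v. So a phase truly costs at most 4RA, including the undoing. If A ≥ OPT, then the optimum under c′ is at most OPT + A ≤ 2A, and the phase is never abandoned.

If OPT = 0, no move is made. Otherwise the last guess is at most 2·OPT, and the total cost is at most 16R·OPT. The number of phases is polynomial in the input length. □ (Theorem 1)

### A.6 Revising Programs

**Proof of Theorem 2:** For each list, extend its order in T₀ to all its pool items by placing the absent ones at the end. Run a copy of the algorithm of Theorem 1 on this extended list. The reviser also keeps a presence flag for each item. Its theory consists of the present items, in the maintained orders.

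Define a reference order π for each list. It begins with the items present in T\*, in the order of T\*. All the other items follow in their initial order.

Fix a cheapest sequence of edits from T₀ to T\*. The items that it does not edit have the same relative order in π as in the initial extended list. Hence the orders π can be reached by moves of total cost at most dist(T₀, T\*).

Suppose a correction says that v was selected where T\* selects u.

- If u is `none`, then v is absent from T\*. Delete v.
- If u is an item that is currently absent, add it.
- Otherwise u is currently present. Then v is an item, and it currently precedes u. In π, u precedes v, either because v is absent from T\* or because T\* selected u ahead of it. Submit the pair (u,v).

A flag changes only to agree with T\*, so additions and deletions cost at most dist(T₀, T\*) in total. All submitted pairs are satisfied by the orders π. Theorem 1 therefore bounds the cost of the moves by O(log¹³ n)·dist(T₀, T\*). Every correction changes the theory, so the number of corrections is at most the number of edits.

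To make exactly one edit per correction, simulate this reviser and put its edits in a queue. When a correction arrives and the queue is empty, the deployed and simulated theories agree, and we pass the correction to the simulation. When the queue is not empty, we discard the correction. In both cases we then perform the first queued edit. The edits performed are a prefix of the simulated edits, so the same bounds hold. □ (Theorem 2)

**Proof of Corollary 3:** Re-ordering the clauses of a pure program changes only the left-to-right order of the children in a query's search tree. The answer returned comes from the leftmost successful leaf.

If that answer is wrong, the correct answer identifies the successful leaf that is leftmost under T\*. At the last common ancestor of the two leaves, the current derivation uses a clause v and the correct derivation uses a different clause u. Both branches contain a successful leaf. So v precedes u in the current theory, and u precedes v in T\*. Submit the pair (u,v), as in the proof of Theorem 2. □ (Corollary 3)

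### A.7 Lower Bounds

**Proof of Theorem 4:** (1) Fix n−K items, which will keep their initial order. Treat each of the other K items x in turn. Initially, x may belong in any of the n−K+1 gaps among the fixed items.

While an interval of at least two gaps remains, choose a fixed item a that splits it as evenly as possible. Present whichever of (x,a) and (a,x) the current list violates. This forces a move, and leaves at least half of the gaps, rounded down. So each x forces at least ⌊log₂(n−K+1)⌋ moves. Moving each x to a remaining gap satisfies all the pairs, so OPT ≤ K.

(2) Let the target order move the last K items to the front, keeping their order. The initial list has K(n−K) inversions relative to the target. While any inversion remains, some adjacent pair is inverted, and the adversary presents it. A local algorithm can only exchange these two items, which removes exactly one inversion.

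(3) Let clause i be `q(_,…,_,1,_,…,_,`aᵢ`)`. It has n+1 arguments, with the constant 1 in position i. Let aᵢ be `no` for i ≤ n/2 and `yes` otherwise. For a nonzero bit vector b, the query `q(`b₁`,…,`bₙ`,Z)` binds `Z` to aᵢ, where i is the first clause in the current order with bᵢ = 1.

While fewer than n/2 moves have been made, some `no` clause and some `yes` clause have never been moved. The adversary sets bᵢ = 1 for one unmoved `no` clause and for all the unmoved `yes` clauses. Unmoved clauses keep their initial order, so the program answers `no`. The adversary declares the correct answer to be `yes`.

The set of unmoved `yes` clauses only shrinks, and it is nonempty at each of these queries. So some `yes` clause is selected by all of them. Moving that clause to the front of the initial program gives a target that agrees with every declared answer. □ (Theorem 4)
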